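# Continuous Recourse Through the Lens of Adversarial Examples: An Exact Characterization and an Undecidability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation of an adverse decision should show how to reverse it, and should be similar for similar people. Fokkema, de Heide and van Erven proved that some classifiers admit no explanation with both properties. They characterized these classifiers when one feature may change, and left the case of several features open. We answer their question for class-flipping recourse on $\mathbb R^d$, with any strictly convex norm and any budget $\delta$. A continuous counterfactual method exists if and only if everyone who can afford recourse has a *unique minimal adversarial example*. The same criterion governs attributions, which give only a direction, provided each component of the rejection region contains a point of margin greater than $\delta/2$. This threshold is sharp: at exactly $\delta/2$, existence is undecidable for ReLU networks with six inputs.

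## 1 Introduction

Learned models now screen applicants for loans, jobs and housing, and those who are turned down need to know what to change. Counterfactual explanations answer with a nearby input that the model accepts [3]. Attributions answer with a direction in which to move. In both cases, nearly identical applicants should receive nearly identical advice.

Fokkema et al. [2] formalized these requirements as *recourse sensitivity* and *continuity*, and showed that they can be incompatible. They determined exactly when this happens in dimension one, and in any dimension if only one feature may change. There the advice has finitely many possible directions. With several features it can rotate continuously, and it need not point to the cheapest option. Which classifiers admit continuous advice in this setting was left open.

Pawelczyk et al. [1] observed that counterfactual explanations and adversarial examples solve the same minimal perturbation problem. They proved that particular algorithms of the two kinds agree on linear models. A similar agreement holds for every algorithm and every model at an applicant whose distance to acceptance equals the budget. Any valid advice for this applicant is a minimal adversarial perturbation. We show that these applicants constrain the whole decision boundary.

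**Present Work.** We prove three main results.

1. On a rejection component containing a point of margin above $\delta/2$, continuous recourse directions exist exactly when minimal adversarial examples within the budget are unique (Theorem 1).
2. For methods that return a counterfactual and leave accepted inputs unchanged, this criterion holds for every classifier (Theorem 2). For ReLU networks with Euclidean cost, it says that the accepted set consists of convex pieces more than $2\delta$ apart (Corollary 1).
3. No computable criterion covers the remaining components (Theorem 3).

We also bound how far a continuous method must exceed its budget when uniqueness fails.

## 2 Related Work

We draw on work about recourse, adversarial examples and nearest-point maps.

**Robustness of recourse.** Slack et al. [4] showed that counterfactual search can be unstable, and Leofante and Potyka [5] proposed returning several counterfactuals as a remedy. The closest work is [2]. Besides the single-feature characterization, it shows that projecting onto the accepted set is continuous and recourse sensitive when the projection is unique. That observation gives the easy direction of Theorems 1 and 2. Our contribution is the converse, and the determination of where it stops holding.

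**Adversarial examples.** DeepFool [6] and the Carlini–Wagner attack [7] search for a smallest label-changing perturbation. Pawelczyk et al. [1] compare their outputs with those of counterfactual methods. We ask whether any continuous method exists.

**Geometry and topology.** Uniqueness of nearest points near a set is the subject of Federer's theory of reach [8]. Vlasov [9] used a fixed-point theorem to prolong shortest segments, and Lemma 2 is in that tradition. The theory of continuous selections surveyed in [10] concerns maps that are optimal or nearly optimal everywhere. Our maps obey only a fixed budget and may specify only a direction. Theorem 3 uses the classical encoding of the word problem by 2-complexes. Related undecidability results concern extension of maps [11] and robust satisfiability [12].

## 3 Preliminaries

**Notation.** A continuous score $f:\mathbb R^d\to\mathbb R$ accepts the closed set $P=\{f\ge0\}$, which we assume nonempty. Fix a norm $\|\cdot\|$ and a budget $\delta>0$. The *margin* of $x$ and the set of inputs that can afford recourse are
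$$r(x)=\min_{y\in P}\|y-x\|,\qquad N=\{x:r(x)\le\delta\}.$$
A *rejection component* is a connected component $\Omega$ of $\mathbb R^d\setminus P$. It is open, and $\partial\Omega\subseteq P$. Its *depth* is $\sup_\Omega r$.

A norm is *strictly convex* if its unit sphere contains no segment. Examples are $\ell_p$ for $1<p<\infty$, Mahalanobis norms, and $\ell_1+\lambda\ell_2$ for $\lambda>0$.

### 3.1 Recourse methods

The first definition is that of [2], for the classification utility with all features free to change.

**Definition 1.** A *robust attribution* is a continuous map $\varphi:\mathbb R^d\to\mathbb R^d$ such that, for each $x\in N$, we have $\varphi(x)=\alpha(y-x)$ for some $\alpha>0$ and some $y\in P$ with $\|y-x\|\le\delta$.

**Definition 2.** A *robust counterfactual method* is a continuous map $c:N\to P$ with $\|c(x)-x\|\le\delta$ on $N$ and $c(x)=x$ on $P$.

Neither definition asks for minimal cost.

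### 3.2 Minimal adversarial examples

The minimal adversarial examples of $x$, targeted at acceptance, form the set
$$\mathrm{Adv}(x)=\{y\in P:\|y-x\|=r(x)\}.$$
We call $\{r=\delta\}$ the *frontier*. On it, counterfactuals and adversarial examples coincide:
$$r(x)=\delta\quad\Longrightarrow\quad\{y\in P:\|y-x\|\le\delta\}=\mathrm{Adv}(x).\tag{1}$$

## 4 Theoretical Analysis

We treat attributions in Section 4.1, counterfactual methods in Section 4.2, and components of depth at most $\delta/2$ in Section 4.3.

### 4.1 Attributions and adversarial examples

A *direction field* on $\Omega$ is a continuous map $v$ from $\Omega\cap N$ to the unit sphere such that $x+\tau(x)v(x)\in P$ for some $\tau(x)\in(0,\delta]$. The function $\tau$ need not be continuous. If we require only $\tau(x)\in(0,\delta+\eta]$, we say the field has *overshoot* $\eta$.

**Lemma 1 (Reduction to components).** *A robust attribution exists if and only if every rejection component has a direction field.*

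*Proof.* A robust attribution is nonzero on $N\setminus P$, so we may normalize it. Conversely, put $\varphi=rv$ on $N\setminus P$ and $\varphi=0$ on $P$. This is continuous on the closed set $N$, because the components are open and $\|\varphi\|=r$. Extend it by Tietze's theorem. ∎

The next lemma carries (1) from the frontier to everyone else.

**Lemma 2 (Covering by frontier rays).** *Let $v$ be a direction field on $\Omega$ with overshoot $\eta\ge0$. Let $z\in\Omega$ satisfy $r(z)<\delta$, and suppose a path in $\{r>\eta\}$ joins $z$ to a point of margin greater than $\delta+\eta$. Then*
$$z=x+t\,v(x)\quad\text{for some }x\in\Omega\text{ with }r(x)=\delta,\quad\text{where }\ \delta\le t+r(z)\le\delta+\eta .$$

*Proof sketch.* Stretch a thin layer next to the frontier along $v$ until its edge almost touches $P$. The resulting map has degree one at the far end of the path, and hence at $z$. The full proof is in Appendix A.1. ∎

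A different obstruction applies when everyone in $\Omega$ can afford recourse.

**Lemma 3 (Wide convex subsets).** *Let $\Omega$ have depth at most $\delta$. Suppose it contains an open convex set $W$ with $W\cap(W-\delta u)\neq\emptyset$ for every unit vector $u$. Then $\Omega$ has no direction field.*

*Proof.* By convexity, each $u$ in the closed unit ball has a point $p_u$ with $p_u,\,p_u+\delta u\in W$. The same point works for all vectors near $u$. A partition of unity therefore gives a continuous map $p$ on the ball with $p(u),\,p(u)+\delta u\in W$. If $v$ were a direction field, Brouwer's theorem would give $u=v(p(u))$. The segment of length $\delta$ from $p(u)$ in this direction stays in $W$, so it misses $P$, a contradiction. ∎

**Theorem 1 (Characterization for attributions).** *Let the norm be strictly convex. A rejection component $\Omega$ of depth greater than $\delta/2$ has a direction field if and only if $\mathrm{Adv}(x)$ is a single point for every $x\in\Omega\cap N$.*

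*In particular, if all components have depth greater than $\delta/2$, a robust attribution exists if and only if $\mathrm{Adv}$ is single-valued on $N$.*

*Proof sketch.* For depth above $\delta$, Lemma 2 and (1) place every point of margin below $\delta$ in the interior of a shortest segment to $P$. Strict convexity then gives uniqueness. For depth in $(\delta/2,\delta]$, Lemma 3 shows that both conditions fail. The full proof is in Appendix A.2. ∎

Thus the freedom to recommend a more expensive action does not help on these components. If the minimal attack is ambiguous at one point of $\Omega\cap N$, every recourse sensitive attribution is discontinuous somewhere.

### 4.2 Counterfactual methods and adversarial examples

For counterfactual methods, no condition on depth is needed.

**Theorem 2 (Characterization for counterfactuals).** *Let the norm be strictly convex. A robust counterfactual method exists if and only if $\mathrm{Adv}$ is single-valued on $N$. In that case the minimal adversarial attack is such a method.*

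*Proof sketch.* Brouwer's theorem rules out components of depth at most $\delta$, and Theorem 1 handles the others. See Appendix A.3. ∎

**Remark.** For the Euclidean norm, uniqueness makes $r$ differentiable on $\{0<r<\delta\}$, and the attack adds the perturbation $-r\nabla r/\|\nabla r\|_2^2$ [8, Theorem 4.8]. This is the closed form that [1] identifies for both DeepFool and the method of Wachter et al., applied to the score $-r$.

Strict convexity is necessary in both theorems. Suppose a supporting functional $\ell$ of the unit ball equals $1$ on a segment of the sphere, and let $u$ lie in that segment. For $P=\{\ell\ge0\}$, minimal adversarial examples are not unique, yet $c(x)=x+r(x)u$ is robust.

**Corollary 1 (ReLU networks).** *Let the norm be Euclidean, and let $P$ be a finite union of closed convex polyhedra. A robust counterfactual method exists if and only if the connected components of $P$ are convex and pairwise more than $2\delta$ apart. The same holds for robust attributions if every rejection component has depth greater than $\delta/2$.*

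Ambiguity also cannot be repaired by an arbitrarily small violation of the budget.

**Proposition 1 (Price of continuity).** *For the Euclidean norm, under the hypotheses of Lemma 2, all $y,y'\in\mathrm{Adv}(z)$ satisfy*
$$\|y-y'\|_2^2\le\frac{4\,r(z)\,\eta\,(2\delta+\eta)}{\delta-r(z)} .$$

Both statements are proved in Appendix A.4.

### 4.3 Thin rejection components

A component of depth at most $\delta/2$ has no frontier, so (1) imposes nothing on it. If it is convex, there is still a simple answer.

**Proposition 2 (Convex components).** *A convex component $\Omega$ of depth at most $\delta$ has a direction field if and only if $\Omega\cap(\Omega-\delta u)=\emptyset$ for some unit vector $u$.*

*Proof.* If such a $u$ exists, each segment $[x,x+\delta u]$ with $x\in\Omega$ meets $\partial\Omega\subseteq P$, so $v\equiv u$ works. Otherwise apply Lemma 3 with $W=\Omega$. ∎

Without convexity, no effective criterion exists.

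**Theorem 3 (Undecidability at the threshold).** *Fix $d\ge6$, the Euclidean norm and $\delta=1$. No algorithm decides whether a given ReLU network with rational weights has a robust attribution. This remains true under the promise that the rejection region is connected and has depth exactly $1/2$.*

*Proof sketch.* The rejection region is a corridor between an accepted floor and an accepted ceiling. Given complexes $Y\subseteq X$, we lower the floor beneath $X$ and the ceiling above $Y$. Advice pointing to the ceiling can then be continuous exactly when $X$ retracts onto $Y$, which encodes the word problem. Appendix B gives the construction and deals with advice pointing to the floor. ∎

Appendix B also proves undecidability for two other settings of [2]: when at most $k\ge6$ features may change, and when the goal is to raise the score by a given amount.

## 5 Worked Examples

The table applies our results to five rules, with Euclidean cost and $d\ge2$.

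| Decision rule | Robust attribution | Robust counterfactual method |
|---|---|---|
| Accept if $x_1\ge0$ and $x_2\ge0$ | always | always |
| Accept if $x_1\ge0$ or $x_2\ge0$ | never | never |
| Reject an open slab of width $L$ | iff $L\le\delta$ or $L>2\delta$ | iff $L>2\delta$ |
| Reject an open ball of radius $R$ | iff $R\le\delta/2$ or $R>\delta$ | iff $R>\delta$ |
| Reject an open cube of side $L$ | iff $L\le\delta$ | never |

The third and fourth rows show that existence is not monotone in the budget. For the second row, Proposition 1 at $z=(-\delta/2,-\delta/2,0,\dots,0)$ gives $(\delta+\eta)^2\ge9\delta^2/8$. Continuous advice for this rule must therefore send some applicant who could afford recourse more than 6% over budget.

## 6 Conclusion

We used the identity between counterfactuals and adversarial examples on the frontier to determine when continuous recourse exists. For counterfactual methods, the criterion is uniqueness of the minimal attack. For attributions, the same criterion holds above depth $\delta/2$, and the problem is undecidable at that depth.

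The characterizations assume an unconstrained feature space and a strictly convex norm. They do not cover bounded domains, actionability constraints, or the $\ell_1$ and $\ell_\infty$ costs. *What replaces uniqueness for those costs? Is existence decidable for thin components in dimensions two to five?*

## Appendix Summary

Appendix A completes the proofs for Sections 4.1 and 4.2. Appendix B proves Theorem 3 and its two variants.

## A Proofs for Sections 4.1 and 4.2

### A.1 Proof of Lemma 2

We use three properties of the Brouwer degree $\deg(\Psi,V,p)$, where $V$ is bounded and open, $\Psi:\overline V\to\mathbb R^d$ is continuous, and $p\notin\Psi(\partial V)$ [13, Chapter 1].

- It is constant as $p$ moves along a path avoiding $\Psi(\partial V)$.
- It equals $1$ if $p$ is its own only preimage and $\Psi$ is the identity near $p$.
- If it is nonzero, then $p\in\Psi(V)$.

Let $\gamma\subset\Omega$ be the given path, ending at $x_0$ with $r(x_0)>\delta+\eta$. Fix $0<\theta<\min_\gamma r$, so that $\theta<\delta$. Put $U=\{x\in\Omega:r(x)>\delta-\theta\}$. Then $\overline U\subset\Omega$, and $r=\delta-\theta$ on $\partial U$.

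Define $\Psi$ on $\overline U$ by $\Psi(x)=x$ where $r(x)\ge\delta$, and by
$$\Psi(x)=x+t(x)v(x),\qquad t(x)=\delta\,\frac{\delta-r(x)}{\theta}\in[0,\delta],$$
where $r(x)\le\delta$. This map is continuous and moves each point by at most $\delta$. Where $r(x)\le\delta$, we have
$$r(\Psi(x))\le|\tau(x)-t(x)|,\qquad \delta-\theta\le\tau(x)\le\delta+\eta.\tag{2}$$

On $\partial U$ we have $t=\delta$, so (2) gives $r(\Psi(x))\le\max\{\theta,\eta\}<\min_\gamma r$. Let $V$ be the intersection of $U$ with an open ball containing all points within distance $\delta$ of $\gamma$. Then $\Psi(\partial V)$ avoids $\gamma$.

By (2), points with $r(x)\le\delta$ have images of margin at most $\delta+\eta$. Hence $x_0$ is its own only preimage, and the degree at $x_0$ is $1$. The degree at $z$ is therefore $1$, and $z=\Psi(x_\theta)$ for some $x_\theta\in V$.

Since $r(z)<\delta$, we must have $\delta-\theta<r(x_\theta)<\delta$. Also $t(x_\theta)-\tau(x_\theta)\le\theta<r(z)$. So (2) gives
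$$r(z)\le\tau(x_\theta)-t(x_\theta)\le\delta+\eta-t(x_\theta).$$

Let $\theta\to0$ along a sequence for which the bounded quantities $x_\theta$ and $t(x_\theta)$ converge, say to $x$ and $t$. Then $r(x)=\delta$, so $x\in\Omega$. Continuity of $v$ gives $z=x+tv(x)$, and $t+r(z)\le\delta+\eta$. Finally, $\delta=r(x)\le t+r(z)$ because $r$ is 1-Lipschitz. ∎

### A.2 Proof of Theorem 1

*Sufficiency.* Suppose $\mathrm{Adv}(x)=\{a(x)\}$ on $\Omega\cap N$. If $x_k\to x$ in this set, then $a(x_k)$ is bounded and all its limit points lie in $\mathrm{Adv}(x)$. Thus $a$ is continuous, and $(a(x)-x)/r(x)$ is a direction field.

*Necessity.* Let $v$ be a direction field. The component contains an open ball of radius greater than $\delta/2$, so Lemma 3 shows that its depth exceeds $\delta$.

We first show that
$$y_0\in\mathrm{Adv}(x)\ \text{ and }\ z\text{ in the open segment }(x,y_0)\quad\Longrightarrow\quad\mathrm{Adv}(z)=\{y_0\}.\tag{3}$$
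Indeed, for $y\in\mathrm{Adv}(z)$,
$$r(x)\le\|y-x\|\le\|y-z\|+\|z-x\|\le\|y_0-z\|+\|z-x\|=r(x).$$
Equality holds throughout. By strict convexity, $y-z$ is a positive multiple of $z-x$. It has the same length as $y_0-z$, so $y=y_0$.

Now let $z\in\Omega$ have $r(z)<\delta$. Since $\Omega$ is path-connected, Lemma 2 applies with $\eta=0$. It gives a frontier point $x\in\Omega$ with
$$z=x+(\delta-r(z))\,v(x).$$
By (1), $x+\delta v(x)\in\mathrm{Adv}(x)$. By (3), $\mathrm{Adv}(z)=\{x+\delta v(x)\}$.

It remains to treat a frontier point $x'\in\Omega$. Take any $y\in\mathrm{Adv}(x')$ and let $z=(x'+y)/2$. Then $z\in\Omega$, and (3) gives $\mathrm{Adv}(z)=\{y\}$ and $r(z)=\delta/2$. The previous paragraph provides $x$ with $z=x+\frac\delta2v(x)$ and $y=x+\delta v(x)$. Hence $x=2z-y=x'$, and so $y=x'+\delta v(x')$. Thus $y$ is unique. ∎

### A.3 Proof of Theorem 2

If $\mathrm{Adv}$ is single-valued on $N$, it is continuous by the argument in A.2, and it fixes $P$.

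Conversely, let $c$ be a robust counterfactual method, and suppose some component $\Omega$ has depth at most $\delta$. Define $\tilde c=c$ on $\Omega$ and $\tilde c(x)=x$ elsewhere. This map is continuous because $c$ fixes $\partial\Omega$, and its image avoids $\Omega$.

Take $z\in\Omega$. The map $x\mapsto z+x-\tilde c(x)$ sends the closed ball of radius $\delta$ about $z$ into itself. A Brouwer fixed point satisfies $\tilde c(x)=z$, a contradiction.

So every component has depth greater than $\delta$. Normalizing $c(x)-x$ gives a direction field on each one, and Theorem 1 applies. ∎

### A.4 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* By Theorems 1 and 2, it suffices to show that the stated geometry is equivalent to uniqueness on $N$. If the geometry holds, each $x\in N$ is within $\delta$ of exactly one component of $P$, and its projection onto that convex set is unique.

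For the converse we use two classical theorems [14].

- *Bunt–Motzkin:* a closed subset of Euclidean $\mathbb R^d$ onto which every point has a unique projection is convex.
- *Tietze–Nakajima:* a closed, connected, locally convex subset of $\mathbb R^d$ is convex.

Fix $y\in P$. For some $0<\varepsilon\le\delta$, the set $P$ agrees within distance $3\varepsilon$ of $y$ with $y+K$, where $K$ is a closed cone. A point within $\varepsilon$ of $y$ has the same nearest points in both sets, so it has just one. By scaling, every point has a unique projection onto $K$, so $K$ is convex. Thus $P$ is locally convex, and its components are convex.

There are finitely many components. Their mutual distances are attained, since the difference set of two polyhedra is closed. If there are at least two components, take a closest pair of points in distinct components. By minimality, both are nearest points of their midpoint. That midpoint must lie outside $N$, so their distance exceeds $2\delta$. ∎

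*Proposition 1.* Take $x$ and $t$ from Lemma 2, and write $v=v(x)$ and $r=r(z)$. For $y\in\mathrm{Adv}(z)$,
$$\delta^2\le\|y-x\|_2^2=r^2+t^2+2t\langle v,y-z\rangle .$$
Therefore
$$\|y-z-rv\|_2^2=2r^2-2r\langle v,y-z\rangle\le\frac rt\big((r+t)^2-\delta^2\big)\le\frac{r\eta(2\delta+\eta)}{\delta-r}.$$
The same bound holds for $y'$, and the triangle inequality finishes the proof. ∎

## B Proof of Theorem 3

Let $n=d-1\ge5$, and write points as $(\xi,\zeta)\in\mathbb R^n\times\mathbb R$. "Piecewise linear" means continuous with finitely many rational affine pieces. Such a function is a maximum of minima of its pieces [15], so a rational ReLU network for it can be computed.

### B.1 Corridors

A *corridor* is a pair of 1-Lipschitz piecewise linear functions $g^-,g^+$ on $\mathbb R^n$ such that $g^-$ and $g^+-1$ have bounded support and absolute value at most $0.1$. Its classifier is $f=\max\{\zeta-g^+(\xi),\,g^-(\xi)-\zeta\}$, which accepts
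$$P^+=\{\zeta\ge g^+(\xi)\}\quad\text{and}\quad P^-=\{\zeta\le g^-(\xi)\}.$$
The rejection region $\Omega$ is connected and has depth in $[0.5,0.6]$. In particular, $\Omega\subset N$.

Call a direction field *upward* if every segment $[x,x+v(x)]$ meets $P^+$, and *downward* if every such segment meets $P^-$.

**Lemma 4 (Orientation).** *Every direction field on a corridor is upward or downward.*

*Proof.* The points whose segment meets $P^+$, and those whose segment meets $P^-$, form two relatively closed sets covering $\Omega$. By connectedness, it suffices to show that they are disjoint.

A segment meeting both has $|v_d|\ge0.8$, so its horizontal speed is at most $0.6$. If $v_d>0$, then $\zeta-g^-(\xi)$ starts positive and increases along the segment, which therefore misses $P^-$. The case $v_d<0$ is symmetric. ∎

Given corridors $C_1$ and $C_2$, enclose their non-flat parts in open balls of $\mathbb R^n$, and translate these balls to be at least $10$ apart. Let $C_1\#C_2$ agree with each corridor over its ball and be flat elsewhere.

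**Lemma 5 (Gluing).** *$C_1\#C_2$ has an upward field if and only if both $C_1$ and $C_2$ do. The same holds for downward fields.*

*Proof.* At horizontal distance greater than $1$ from the balls, the valid upward directions at height $\zeta\in(0,1)$ are the unit vectors with $v_d\ge1-\zeta$. This set contains $e_d$ and is closed under normalized convex combinations.

In each of the three corridors, we can therefore interpolate between distances $2$ and $3$ to make an upward field equal $e_d$ beyond distance $3$. Such fields can be cut and pasted, since a unit segment starting within distance $3$ of one ball cannot reach the other. The reflection $\zeta\mapsto1-\zeta$ gives the downward case. ∎

### B.2 Encoding a word

By the Novikov–Boone theorem [16], some finitely presented group $\Gamma$ has an undecidable word problem. Fix a finite connected 2-dimensional simplicial complex $Y$ with fundamental group $\Gamma$.

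**Lemma 6 (Encoding).** *From a word $w$ one can compute a corridor $C_w$ that has an upward field if and only if $w=1$ in $\Gamma$.*

*Proof.* **Construction.** Form a simplicial complex $X\supseteq Y$ by attaching a triangulated disc along an edge loop representing $w$. The loop is null-homotopic in $X$. If $w=1$, a null-homotopy in $Y$ defines a retraction $\rho:X\to Y$.

Placing the vertices on the moment curve embeds $X$ linearly in $\mathbb R^5\subseteq\mathbb R^n$. Scale it into the interior of a rational cube $Q$ of diameter at most $1$. Cut $Q$ by hyperplanes defining the simplices of $X$, and take the barycentric subdivision. This gives a rational triangulation of $Q$ in which $X$ and $Y$ are full subcomplexes, meaning that each contains every simplex whose vertices it contains.

For $Z\in\{X,Y\}$, let $t_Z(\xi)$ be the total barycentric weight of $\xi$ on vertices outside $Z$, and put $t_Z=1$ outside $Q$. These functions are piecewise linear, with $t_X\le t_Y$ and $Z=\{t_Z=0\}$.

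On $\{t_Z<1\}$, deleting those weights and renormalizing defines a retraction $\pi_Z$ onto $Z$. Where $t_Y(\xi)<1$,
$$\|\pi_Y(\xi)-\xi\|\le t_Y(\xi),\qquad \pi_Y(\pi_X(\xi))=\pi_Y(\xi),\qquad t_Y(\pi_X(\xi))\le t_Y(\xi).\tag{4}$$

Choose a piecewise linear $H_0:\mathbb R^n\to[0,1]$ with bounded support and $H_0=1$ on $Q$. Put
$$H=H_0+2(1-t_Y),\qquad D=2(1-2t_X)_++(1-2t_Y)_+ .$$
Both take values in $[0,3]$. We have $H=D=3$ on $Y$, $D\ge2$ on $X$, and $H\ge1$ on $Q$. Define $C_w$ by
$$g^+(s\xi)=1-s^2H(\xi),\qquad g^-(s\xi)=-s^2D(\xi).$$
Here $s>0$ is a rational number, computed so that $3s^2\le0.1$ and both functions are 1-Lipschitz.

**If $w=1$, there is an upward field.** We first construct a continuous $u:\mathbb R^n\to\mathbb R^n$ with
$$\|u(\xi)-\xi\|^2\le H(u(\xi))-D(\xi).\tag{5}$$

For $\xi\in Q$ with $t=t_Y(\xi)\in(0,1)$, write $\xi=(1-t)\pi_Y(\xi)+tq$, where $q$ lies in the same simplex. Define
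$$S(\xi)=\begin{cases}\pi_Y(\xi),&t\le\frac12,\\ (2-2t)\pi_Y(\xi)+(2t-1)q,&\frac12\le t<1,\\ \xi,&t=1.\end{cases}$$
This map is continuous and sends each simplex into itself, so $S(X)\subseteq X$.

On $\{t_X\le\frac12\}$ put $u=\rho\circ S\circ\pi_X$. Then $u(\xi)\in Y$, so the right side of (5) is at least $\min\{1,2t_Y(\xi)\}$. If $t_Y(\xi)\le\frac12$, then (4) gives $u(\xi)=\pi_Y(\xi)$, and the left side is at most $t_Y(\xi)^2$. Otherwise the left side is at most $1$. So (5) holds on this set.

Set $u(\xi)=\xi$ on $\partial Q$ and outside $Q$. Extend $u$ over the rest of $Q$, with values in $Q$, by Tietze's theorem. At all these points $D=0$. Inside $Q$, (5) follows from $H\ge1$. Outside $Q$, its left side is zero.

For $x=(s\xi,\zeta)\in\Omega$, define
$$c(x)=\big(su(\xi),\ \max\{\zeta,\,g^+(su(\xi))\}\big)\in P^+ .$$
With $m=H(u(\xi))-D(\xi)\in[0,3]$, inequality (5) gives
$$\|c(x)-x\|^2\le s^2m+(1-s^2m)^2\le1 .$$
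The map $c$ is continuous, so normalizing $c(x)-x$ gives an upward field.

**If there is an upward field, then $w=1$.** Choose $\theta\in(0,\frac12]$ so small that $t_Y<1$ within distance $\sqrt{2\theta}$ of $Y$. For $\xi\in X$, consider the ray in the field's direction from the rejected point $(s\xi,\,g^-(s\xi)+s^2\theta)$.

This ray starts at height at most $0.1$ and meets $P^+$ within distance $1$, so $v_d\ge0.8$. Its height minus the ceiling height therefore increases at rate at least $0.2$. Hence it crosses the graph of $g^+$ at a single point $(su(\xi),g^+(su(\xi)))$, and this defines a continuous map $u$ on $X$.

Put $m=H(u(\xi))-D(\xi)+\theta$. The budget gives $s^2\|u(\xi)-\xi\|^2+(1-s^2m)^2\le1$, so
$$\|u(\xi)-\xi\|^2\le2m.$$
In particular $m\ge0$. Since $D\ge2$ on $X$, we get $H(u(\xi))\ge\frac32$, and so $t_Y(u(\xi))<1$. Thus $\pi_Y\circ u$ maps $X$ continuously to $Y$.

For $\xi\in Y$ we have $m\le\theta$, so the segment from $\xi$ to $u(\xi)$ lies in $\{t_Y<1\}$. Applying $\pi_Y$ to these segments shows that $\pi_Y\circ u$ restricted to $Y$ is homotopic to the identity.

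The loop $w$ is null-homotopic in $X$, so its image under $\pi_Y\circ u$ is null-homotopic in $Y$. That image is freely homotopic to $w$ in $Y$. Hence $w=1$. ∎

### B.3 Completing the reduction

By Lemmas 1 and 4, a corridor has a robust attribution exactly when it has an upward or a downward field. One of two cases holds.

- *Some corridor $C_0$ has an upward field but no downward field.* By Lemmas 5 and 6, $C_w\#C_0$ has a robust attribution if and only if $w=1$.
- *No such corridor exists.* By reflection, every corridor with a downward field then has an upward field. So $C_w$ has a robust attribution if and only if $w=1$.

Neither the case nor $C_0$ depends on $w$. In both cases, therefore, there is a computable reduction from the word problem.

For the promise, note that Tarski's decision procedure for the reals determines whether a corridor has depth greater than $1/2$. If it does, Lemma 3 shows that it has no robust attribution. An algorithm for depth exactly $1/2$ would thus decide all corridors. ∎

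### B.4 Two variants

*At most $k$ changed features, $6\le k\le d$.* Add $d-6$ unused features to a six-dimensional instance. A robust attribution extends by zeros. Conversely, one for the padded instance can be restricted to $\mathbb R^6\times\{0\}$ and projected onto the first six coordinates. So this problem is also undecidable.

*Raising the score.* Suppose a valid target must satisfy $f(y)-f(x)\ge1$ and $\|y-x\|\le1$, and advice is required wherever a valid target exists. Let $\psi(t)=\min\{1,\max\{0,1-10t\}\}$. With the functions $g^\pm$ of $C_w$, take
$$f(\xi,\zeta)=\tfrac12+\tfrac12\psi\big(g^+(\xi)-\zeta\big)-\tfrac12\psi\big(|\zeta-g^-(\xi)|\big).$$
Then $f(y)-f(x)\ge1$ exactly when $x$ lies on the graph of $g^-$ and $y\in P^+$.

If $w=1$, the formula $c(x)-x$ from Lemma 6 is valid and continuous on that graph, and Tietze's theorem extends it.

Conversely, every point $(s\xi,g^-(s\xi))$ with $\xi\in X$ has a valid target. Indeed, (5) holds at $\xi$ with $u=\pi_Y(\xi)$ if $t_Y(\xi)\le\frac12$, and with any $u\in Y$ otherwise. Given continuous advice, the last part of the proof of Lemma 6 applies with $\theta=0$ and shows that $w=1$. So this problem is undecidable as well. ∎
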